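\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title{One Order Beyond Saturation: Exact Rates for $\eps$-Ball Classifiers and Ensembles of Bayes Error Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average over an $\eps$-ball has bias of order $\eps^2$, however smooth the underlying densities are. Classifiers built on such averages are therefore thought to gain nothing from more than two derivatives. Ensembles of the corresponding Bayes error learners have been avoided because the Bayes error is not a differentiable functional. We show that both problems gain exactly one more order, with no assumption on the decision boundary. The majority vote in an $\eps$-ball and the unweighted $k$-nearest neighbor rule are minimax optimal up to H\"older smoothness three, and not beyond. Two $\eps$-ball learners combine to estimate the Bayes error at rate $N^{-3/(6+d)}$, and no function of any number of them, up to $N$, removes the error of order $\eps^3$. More generally, we find the exact worst-case excess risk of every fixed ensemble of $\eps$-ball density ratios under a margin condition. The answer has three regimes and, on one critical curve, a necessary logarithm.
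\end{abstract}

\section{Introduction}

This paper determines how much smoothness can be exploited by counting labels in small balls. Let $(X,T)$ be an observation in dimension $d$ together with its label in $\{1,\dots,\lambda\}$. Class $i$ has prior $p_i$ and density $f_i$, and we write $g_i=p_if_i$. The Bayes error, and the excess risk of a classifier $\widehat C$ trained on $N$ independent copies of $(X,T)$, are
\[
\cE^*=1-\int\max_i g_i(x)\,dx,\qquad \cR(\widehat C)=\Pr(\widehat C(X)\ne T)-\cE^*.
\]

\citet{nxh} estimate $\cE^*$ by inserting ratios of $\eps$-ball counts into a hinge function. For smooth functionals, the usual way to reduce bias is to combine estimates computed at several radii \citep{swh,moon}. That method rests on a Taylor expansion, which the hinge does not have. Noshad et al.\ therefore move the ensemble \emph{inside} the hinge and combine the density ratios. We ask what would happen if it stayed \emph{outside}. The answer depends on the set where smoothing changes the sign of $g_1-g_2$. The same set governs the excess risk of local voting rules, so the question also bears on their rates.

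For densities of H\"older smoothness $\gamma$ and margin exponent $\alpha$, the minimax excess risk is $N^{-\gamma(1+\alpha)/(2\gamma+d)}$ \citep{yang,at}. Analyses of local voting \citep{kk,cd,os} combine the margin condition with a uniform bound on the pointwise bias, and that bound stops improving at $\gamma=2$. The closest work is by \citet{os}. They prove the bound $O(N^{-2(1+\alpha)/(4+d)})$ for the unweighted $k$-nearest neighbor ($k$-NN) rule for all $\gamma\ge2$, and describe it as the best rate of that rule. When the densities cross transversally, a case with $\alpha=1$, the exact expansions of \citet{hk} and \citet{sam} confirm this exponent. We show that for $\gamma>2$ it is the right worst-case exponent only when $\alpha\ge1/2$. Our contributions are the following.

\begin{itemize}
\item We determine, up to constants and at every small radius, the worst-case excess risk of the $\eps$-ball vote, of the $k$-NN rule, and of every fixed inside ensemble (Theorem~\ref{thm:main}). For $\gamma\ge3$ and no margin condition, the $k$-NN rate improves from $N^{-2/(4+d)}$ to $N^{-3/(6+d)}$. We also characterize when each rule is minimax optimal (Corollary~\ref{cor:rate}).
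\item We show that an outside ensemble of two Bayes error learners removes one further order of bias, uniformly over smooth densities (Theorem~\ref{thm:out}). For base learners a second order cannot be removed, even by nonlinear combinations (Theorem~\ref{thm:ceiling}).
\item We obtain the rate $N^{-3/(6+d)}$ for any fixed number of classes on $\R^d$, with no lower bound on the densities (Theorem~\ref{thm:multi}).
\end{itemize}

Section~\ref{sec:binary} treats binary classification, Section~\ref{sec:ens} ensembles of Bayes error learners, and Section~\ref{sec:multi} several classes. Section~\ref{sec:num} compares the exponents. The proofs are in the appendices.

\section{Ball Rules for Binary Classification}\label{sec:binary}

We first define the estimators and then state their rates. In Sections~\ref{sec:binary} and~\ref{sec:ens}, $\lambda=2$ and $X$ takes values in the torus $\T^d=\R^d/\mathbb Z^d$, which excludes boundary effects.

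\subsection{Density Ratio Ensembles and Their Classifiers}

Let $(X_n,T_n)_{n\le N}$ be the sample, and let $n_i(x,r)$ count its points of class $i$ in the ball $B(x,r)$. The Bayes classifier is determined by the sign of $u=g_1/g_2-1$.

\begin{definition}
An \emph{ensemble} consists of fixed nodes $0<\xi_1<\dots<\xi_L=1$ and fixed nonzero weights with $\sum_lw_l=1$. Its \emph{order} $m$ is the least positive even integer with $\sum_lw_l\xi_l^m\neq0$. Its estimate of $u$ is
\[
\hat u_\eps(x)=\sum_{l=1}^Lw_l\,\frac{n_1(x,\xi_l\eps)-n_2(x,\xi_l\eps)}{\max\{n_2(x,\xi_l\eps),1\}} .
\]
The classifier $C_\eps$ outputs $1$ where $\hat u_\eps>0$ and $2$ elsewhere.
\end{definition}

For $L=1$ we have $m=2$, and $C_\eps$ is the majority vote in $B(x,\eps)$. The arithmetic and Chebyshev ensembles of \citet{nxh} have $m>d$. We write $C^{k\mathrm{NN}}$ for the majority vote among the $k$ nearest neighbors, with ties given to class $2$.

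\subsection{Assumptions}

Let $\|\cdot\|_\gamma$ be the H\"older norm. It bounds all derivatives up to order $q=\lceil\gamma\rceil-1$ and the $(\gamma-q)$-H\"older seminorms of those of order $q$. We write $|S|$ for Lebesgue measure. The class $\cP(\gamma,\alpha)$ consists of the distributions that satisfy the following conditions.

\medskip
\noindent\textbf{A.1.} $g_1,g_2\ge C_L>0$.

\noindent\textbf{A.2.} $\|g_1\|_\gamma,\|g_2\|_\gamma\le H$.

\noindent\textbf{A.3.} $|\{0<|g_1-g_2|\le t\}|\le Mt^\alpha$ for all $t>0$.
\medskip

We take $M\ge1$, so A.3 is vacuous for $\alpha=0$. In lower bounds we assume that $C_L\le1/5$, and that $H$ and $M$ exceed thresholds depending only on $d,\gamma,\alpha$ and the ensemble. The positive constants $c,C,\eps_0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the class and the ensemble unless stated otherwise.

\subsection{Convergence Analysis}

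Define the effective smoothness and the noise level by
\[
\gamma_*=\min\Big\{\gamma,\ \max\Big(m,\frac{m+1}{1+\alpha}\Big)\Big\},\qquad \sigma=\min\{1,(N\eps^d)^{-1/2}\}.
\]
Call $(\gamma,\alpha)$ \emph{critical} if $0<\alpha<1/m$ and $\gamma(1+\alpha)=m+1$. Put
\[
\rho(\eps)=\begin{cases}\eps^{m+1}\log(1/\eps)&\text{in the critical case},\\ \eps^{\gamma_*(1+\alpha)}&\text{otherwise.}\end{cases}
\]
A uniform bound on the pointwise bias would give $\min(\gamma,m)$ in place of $\gamma_*$.

\begin{theorem}\label{thm:main}
Let $0\le\alpha\le1$ and $\alpha\gamma\le d$. For every ensemble, all $N$ and all $0<\eps\le\eps_0$,
\[
\sup_{\cP(\gamma,\alpha)}\cR(C_\eps)\asymp\rho(\eps)+\sigma^{1+\alpha}.
\]
The same holds for $C^{k\mathrm{NN}}$, with $m=2$ and $\eps=(k/N)^{1/d}$. The upper bounds hold for all $\alpha\ge0$ and $\gamma>0$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $0\le\alpha\le1$ and $\alpha\gamma\le d$. As $N\to\infty$, the best choice of $\eps\le\eps_0$, or of $k\le\eps_0^dN$, has worst-case excess risk of exact order
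\[
N^{-\gamma_*(1+\alpha)/(2\gamma_*+d)},
\]
multiplied by $(\log N)^{d/(2\gamma+d)}$ in the critical case. This is the minimax rate if and only if
\[
\gamma\le m,\qquad\text{or}\qquad\gamma(1+\alpha)<m+1,\qquad\text{or}\qquad(\gamma,\alpha)=(m+1,0).
\]
\end{corollary}

\begin{proof}
The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds and the corollary are proved in Appendix~\ref{app:lower}.
\end{proof}

The extra order has a simple source. The leading bias at $x$ is controlled by $\eps^m$ times derivatives of $u$ at $x$. Where those derivatives are large, $u$ cannot stay near zero for long. To make this precise, for functions $v$ and $b\ge0$ on $\T^d$ let
\[
\Phi_v(b)=\int b\,\one\{0<|v|\le b\}\,dx .
\]

\begin{lemma}\label{lem:key}
Let $j\ge1$ be an integer, $j<\beta\le j+1$ and $\alpha\ge0$. Suppose that $\|v\|_\beta\le H$ and $|\{0<|v|\le t\}|\le Mt^\alpha$ for all $t>0$. Then for $0<\delta\le1/2$,
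\[
\Phi_v(\delta^j|\nabla^jv|)\le C\,\delta^{\min\{\beta(1+\alpha),\,j+1\}},
\]
with an additional factor $\log(1/\delta)$ if $\alpha>0$ and $\beta(1+\alpha)=j+1$. Here $C$ depends only on $d,j,\beta,\alpha,H,M$. For $\alpha=0$ the bound also holds with the constraint $0<|v|$ dropped from $\Phi_v$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{remark}
The proof starts from the van der Corput sublevel estimate \citep{ccw}. The lemma is close in spirit to the higher order Glaeser inequalities and the regularity theory for roots of smooth functions \citep{gg}, which compare $|v'|$ with a power of $|v|$.
\end{remark}

\section{Ensembles of Bayes Error Learners}\label{sec:ens}

We now return to the estimation of $\cE^*$. No margin condition is used in this section.

\subsection{Construction of the Outside Ensemble}

Write $z_-=\max(-z,0)$, so that $\cE^*=\int g_2(1-u_-)$. After the empirical priors are substituted, the ensemble learner of \citet[Section~3.1]{nxh} becomes
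\[
\cF_\eps=\frac1N\sum_{n:\,T_n=2}\big(1-\hat u_\eps(X_n)_-\big).
\]
For $L=1$ this is their base learner without truncation, which we denote by $\cB_\eps$.

\begin{theorem}\label{thm:out}
Let $\beta=\min(\gamma,m+1)$. For each distribution in $\cP(\gamma,0)$ there is a number $\zeta$, independent of $\eps$ and $N$, such that
\[
\|\cF_\eps-\cE^*-\zeta\eps^m\|_{L^2}\le C(\eps^\beta+\sigma)\qquad(\eps\le\eps_0).
\]
Consequently, for $\eps\asymp N^{-1/(2\beta+d)}$,
\[
\sup_{\cP(\gamma,0)}\Big\|\frac{2^m\cF_\eps-\cF_{2\eps}}{2^m-1}-\cE^*\Big\|_{L^2}\le CN^{-\beta/(2\beta+d)} .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ens}.
\end{proof}

The combination itself is ordinary Richardson extrapolation. What the theorem adds is a remainder that is uniform over all configurations of the set $\{g_1=g_2\}$. In particular, $(4\cB_\eps-\cB_{2\eps})/3$ has error $O(N^{-3/(6+d)})$ when $\gamma\ge3$.

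\subsection{Limits of Outside Ensembles}

More base learners do not give more orders.

\begin{theorem}\label{thm:ceiling}
Let $\gamma>0$ be arbitrary, $N\ge2$, $\eps\le\eps_0$ and $r_1,\dots,r_J\in[\eps,1/4]$.
\begin{enumerate}
\item[(a)] Suppose that $\max_jr_j\le\Lambda\eps$, $\sum_ja_j=1$ and $\sum_j|a_j|\le\Lambda$. Then, with $c$ depending also on $\Lambda$,
\[
\sup_{\cP(\gamma,0)}\Big\|\sum_ja_j\cB_{r_j}-\cE^*\Big\|_{L^2}\ge c(\eps^3+\sigma)\ge c'N^{-3/(6+d)}.
\]
\item[(b)] Suppose that $J\le N$ and $N\eps^{d+4}\ge C\log N$. Then every measurable function $\Psi$ satisfies
\[
\sup_{\cP(\gamma,0)}\|\Psi(\cB_{r_1},\dots,\cB_{r_J})-\cE^*\|_{L^2}\ge c\eps^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ens}.
\end{proof}

Thus, to reach the rate $N^{-\gamma/(2\gamma+d)}$ with a fixed ensemble, moving it inside the hinge is unnecessary for $\gamma\le3$ and necessary for $\gamma>3$.

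\begin{remark}
\citet{nxh} state a mean squared error of $O(1/N)$ for $\cF_\eps$ with $\eps\asymp N^{-1/(2d)}$. Such a rate requires a hypothesis beyond smoothness. If $g_1=g_2=1/2$, Lemma~\ref{lem:noise}(c) below gives $\E\cF_\eps\le\cE^*-c\sigma$, and $\sigma\asymp N^{-1/4}$ at that radius. This agrees with the known difficulty of estimating an $L_1$ norm \citep{lns}.
\end{remark}

\section{Multi-class Classification on $\R^d$}\label{sec:multi}

The third order needs neither the torus nor A.1. Let $X\in\R^d$, let $\omega_d$ be the volume of the unit ball, and define
\[
\hat g_i(x)=\frac{n_i(x,\eps)}{N\omega_d\eps^d},\qquad C_\eps^{\rm pl}(x)\in\arg\max_i\hat g_i(x),\qquad \mathcal H_\eps=1-\int\max_i\hat g_i .
\]

\begin{theorem}\label{thm:multi}
Let $g_1,\dots,g_\lambda\in C^3(\R^d)$ have integrable derivatives up to order three, and put $V=\sum_i\|\nabla^3g_i\|_1$. For $0<\eps\le1$,
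\[
\cR(C_\eps^{\rm pl})+\E\Big|\frac{4\mathcal H_\eps-\mathcal H_{2\eps}}3-\cE^*\Big|\le C_d\Bigg(\lambda V\eps^3+\sqrt{\frac{1+\E|X|^{d+1}}{N\eps^d}}\Bigg).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

The theorem covers, for example, all finite mixtures of nondegenerate Gaussians.

\section{Comparison of Rates}\label{sec:num}

Table~\ref{tab} evaluates Corollary~\ref{cor:rate} for the unweighted $k$-NN rule. At $\alpha=0$ the rule is minimax optimal. At $\alpha=1/4$ it is faster than the earlier bound but is no longer optimal. From $\alpha=1/2$ on, the earlier bound is sharp.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Margin exponent $\alpha$&$0$&$1/4$&$1/2$&$1$\\
\hline
Upper bound of \citet{os}&$1/4$&$5/16$&$3/8$&$1/2$\\
Exact rate (Corollary~\ref{cor:rate})&$3/10$&$15/44$&$3/8$&$1/2$\\
Minimax rate&$3/10$&$3/8$&$9/20$&$3/5$\\
\hline
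\end{tabular}
\caption{Exponent $a$ in the excess risk $N^{-a}$, for $d=4$ and $\gamma=3$.}\label{tab}
\end{table}

\section{Conclusion}

Without a margin condition, local averaging of order $m$ uses $m+1$ derivatives for classification, and one extrapolation step gives the same gain for Bayes error estimation. For classification the gain shrinks as the margin exponent grows and disappears at $\alpha=1/m$. The results require densities that are smooth on the whole space, so they do not cover a jump at the boundary of the support. We have also not determined the exact rates when $\alpha>1$ or $\alpha\gamma>d$.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use the van der Corput sublevel estimate \citep[see][]{ccw}. If $i\ge1$, $v\in C^i(I)$ and $|v^{(i)}|\ge\kappa>0$ on an interval $I$, then
\begin{equation}\label{eq:vdc}
|\{x\in I:|v(x)|\le t\}|\le C_i(t/\kappa)^{1/i}.
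\end{equation}
To bring in the margin condition we need a relative version, of the kind used by \citet{km} for their ``good'' functions.

\begin{lemma}\label{lem:rel}
Let $I$ be a closed interval of length $\ell\ge\delta$, and let $v\in C^j(I)$ satisfy $\kappa/2\le|v^{(j)}|\le3\kappa$. Then
\[
|\{x\in I:|v|\le2\kappa\delta^j\}|\le C_j\,\frac\delta\ell\,|\{x\in I:0<|v|<4\kappa\ell^j\}| .
\]
\end{lemma}

\begin{proof}
Put $\tau=2\kappa\delta^j$ and $t=4\kappa\ell^j>\tau$. Since $v$ has at most $j$ zeros, it suffices to show that
\[
|\{x\in J:|v|\le\tau\}|\le C(\delta/\ell)|J|
\]
for each component $J$ of $\{x\in I:|v|<t\}$. If $J=I$, this is \eqref{eq:vdc}.

Otherwise $\sup_J|v|=t$. Rescale $\bar J$ to $[0,1]$ and divide $v$ by $t$, obtaining $\tilde v$. Let $a_i$ and $b_i$ be the minimum and maximum of $|\tilde v^{(i)}|$. Then $b_i\le a_i+b_{i+1}$ for $i<j$, and $b_j\le6a_j$. Hence
\[
1=b_0\le a_0+\dots+a_{j-1}+6a_j,
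\]
and some $a_i\ge1/(j+6)$. If $i\ge1$, then \eqref{eq:vdc} gives
\[
|\{|\tilde v|\le\tau/t\}|\le C(\tau/t)^{1/i}\le C(\tau/t)^{1/j}\le C\delta/\ell.
\]
If $i=0$, this set is empty unless $\tau/t\ge1/(j+6)$, and in that case the bound is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The integrand of $\Phi_v(b)$ is nondecreasing in $b$. Therefore
\begin{equation}\label{eq:sum}
\Phi_v(b_1+\dots+b_n)\le\sum_{i}\Phi_v(nb_i),
\end{equation}
with or without the constraint $0<|v|$. By polarization, $|\nabla^jv|\le C\sum_e|\partial_e^jv|$ for a fixed finite set of unit vectors $e$. The lemma is trivial for $\delta$ bounded below. After changing $\delta$ by a constant factor, it is thus enough to bound $\Phi_v(\delta^j|w|)$ for $w=\partial^j_ev$.

Regard $v$ as periodic on $\R^d$. Integrate over a cube $Q\supset[0,1]^d$ of fixed integer side length, with one edge parallel to $e$. The margin condition holds on $Q$ with a larger constant. Let $H_1$ bound both $|w|$ and its $(\beta-j)$-H\"older seminorm. Set
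\[
\ell_n=2^{-n},\qquad\kappa_n=2H_1\ell_n^{\beta-j},\qquad S_n=\{x\in Q:\kappa_n\le|w|<\kappa_{n-1}\}.
\]
The sets $S_n$, $n\ge1$, cover $Q\cap\{w\ne0\}$, and $\kappa_{n-1}\le2\kappa_n$.

On the union of the $S_n$ with $\ell_n<\delta$, we have $\delta^j|w|\le4H_1\delta^\beta$. By the margin condition, this union contributes at most $C\delta^{\beta(1+\alpha)}$. For $\alpha=0$ this bound does not use the constraint $0<|v|$, and neither does the rest of the proof.

Now let $\ell_n\ge\delta$. Cut each segment of $Q$ parallel to $e$ into intervals of length $\ell_n$. On such an interval $w$ varies by at most $\kappa_n/2$. If the interval meets $S_n$, it therefore lies in
\[
S_n^*=\{x\in Q:\kappa_n/2\le|w|\le3\kappa_n\}.
\]
By Lemma~\ref{lem:rel} and Fubini's theorem, $S_n$ contributes at most
\[
2\kappa_n\delta^j\cdot C\frac{\delta}{\ell_n}\,\mu_n=C'\delta^{j+1}\ell_n^{\beta-j-1}\mu_n,\qquad\mu_n=\big|S_n^*\cap\{0<|v|<8H_1\ell_n^\beta\}\big| .
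\]

The $\kappa_n$ form a geometric sequence, so the $S_n^*$ have bounded overlap and $\sum_n\mu_n\le C$. Since $\ell_n^{\beta-j-1}\le\delta^{\beta-j-1}$, the total is at most $C\delta^\beta$. This settles $\alpha=0$. For $\alpha>0$, use $\mu_n\le C\ell_n^{\alpha\beta}$ instead. The total is then at most
\[
C\delta^{j+1}\sum_{n:\,\ell_n\ge\delta}\ell_n^{\beta(1+\alpha)-j-1},
\]
and summing this geometric series gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

Let $A_rh(x)$ be the average of $h$ over $B(x,r)$. By Taylor's formula and symmetry,
\begin{equation}\label{eq:taylor}
A_rh=\sum_{0\le 2i<\beta}c_ir^{2i}\Delta^ih+O(r^\beta\|h\|_\beta),\qquad c_0=1,\quad c_i>0 .
\end{equation}
The population version of $\hat u_\eps$ is
\[
u_\eps=\sum_lw_l\frac{A_{\xi_l\eps}(ug_2)}{A_{\xi_l\eps}g_2}.
\]
By A.1 and A.2, $\|u\|_\gamma\le C$ and $|u|\asymp|g_1-g_2|$. In particular, $u$ satisfies the margin condition. Let $\beta=\min(\gamma,m+1)$.

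The next lemma is the usual expansion of a local ratio \citep[cf.][Theorem~1]{os}, with the dependence on $u$ made explicit.

\begin{lemma}\label{lem:bias}
We have $u_\eps=u+\eps^mD+O(\eps^\beta)$, where the function $D$ does not depend on $\eps$. If $\gamma\le m$, then $D=0$. If $\gamma>m$, then $|D|\le C\sum_{j=1}^m|\nabla^ju|$ pointwise.
\end{lemma}

\begin{proof}
Divide the expansions \eqref{eq:taylor} of $ug_2$ and $g_2$, using A.1. This gives
\[
\frac{A_r(ug_2)}{A_rg_2}=u+\sum_{0<2i<\beta}r^{2i}D_iu+O(r^\beta).
\]
Here $D_i$ is a linear differential operator of order at most $2i$, whose coefficients are bounded and depend only on $g_2$. Taking $u\equiv1$ shows that $D_i$ has no term of order zero. The weights cancel every term with $0<2i<m$. The only other possible term has $2i=m$, and it is present exactly when $\gamma>m$.
\end{proof}

Thus $|u_\eps-u|\le b_\eps:=\eps^m|D|+C\eps^\beta$. We claim that
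\begin{equation}\label{eq:star}
\Phi_u(2b_\eps)\le C\rho(\eps),
\end{equation}
and that for $\alpha=0$ the constraint $0<|u|$ may be dropped.

If $\gamma\le m$ or $\alpha\ge1/m$, then $\gamma_*=\min(\gamma,m)$ and $b_\eps\le C\eps^{\gamma_*}$. The margin condition then gives \eqref{eq:star}.

Otherwise $\gamma_*(1+\alpha)=\min\{\beta(1+\alpha),m+1\}$. By \eqref{eq:sum} we may treat the terms in the bound for $b_\eps$ separately.
\begin{itemize}
\item The term $C\eps^\beta$ contributes $O(\eps^{\beta(1+\alpha)})$.
\item The term $C\eps^m|\nabla^mu|$ contributes $O(\rho(\eps))$, by Lemma~\ref{lem:key} with $\delta\asymp\eps$.
\item For $C\eps^m|\nabla^ju|$ with $j<m$, apply Lemma~\ref{lem:key} with smoothness $j+1$, margin exponent $0$ and $\delta\asymp\eps^{m/j}$. The contribution is $O(\eps^{m+m/j})=O(\eps^{m+1})$.
\end{itemize}
This proves \eqref{eq:star}.

\begin{lemma}\label{lem:noise}
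Let $\eps\le1/4$ and $Z=\hat u_\eps(x)-u_\eps(x)$. The following hold uniformly in $x$.
\begin{enumerate}
\item[(a)] $\Pr(|Z|\ge t)\le Ce^{-ct^2/\sigma^2}$ for $0<t\le\|u\|_\infty$.
\item[(b)] Given $(X_1,T_1)=(x,2)$, the second moment of $Z$ is at most $C\sigma^2$.
\item[(c)] There is $\sigma_0\in(0,1)$ such that, for $\sigma\le\sigma_0$, each of the events $\{Z\ge c\sigma\}$ and $\{Z\le-c\sigma\}$ has probability at least $1/4$. This also holds under the conditioning in (b).
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are immediate if $N\eps^d<1$, so let $\sigma^{-2}=N\eps^d$. Write $n_{il}=n_i(x,\xi_l\eps)$ and $\pi_{il}=\int_{B(x,\xi_l\eps)}g_i\asymp\eps^d$.

If every $n_{il}/(N\pi_{il})$ is within $ct$ of $1$, with $c$ small, then $|Z|<t$. Chernoff's bound gives (a).

When all $n_{2l}\ge1$, we have
\[
Z=\sum_l\frac{w_lY_l}{n_{2l}},\qquad Y_l=n_{1l}-\frac{\pi_{1l}}{\pi_{2l}}n_{2l}.
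\]
Under the conditioning, $n_{2l}-1$ is binomial with parameters $N-1$ and $\pi_{2l}$. Hence $\E n_{2l}^{-4}\le24(N\pi_{2l})^{-4}\le C\sigma^8$. Also, $Y_l$ is $O(1)$ plus a sum of bounded, centered, independent variables, so $\E Y_l^4\le C\sigma^{-4}$. The Cauchy--Schwarz inequality gives (b).

For (c), Chebyshev's inequality shows that $Z$ differs from $Z'=\sum_lw_lY_l/(N\pi_{2l})$ by at most $C\sigma^2$ with probability at least $0.99$, once $\sigma$ is small. Up to a shift $O(\sigma^2)$ in the conditional case, $Z'$ is a sum of i.i.d.\ centered terms bounded by $C\sigma^2$. A term equals $w_L/(N\pi_{2L})$ when its sample point has label $1$ and lies in the largest ball but in none of the others. This has probability at least $c\eps^d$, so $\operatorname{Var}Z'\ge c\sigma^2$. The Berry--Esseen theorem applies to $Z'$ with error $O(\sigma)$, and (c) follows.
\end{proof}

\paragraph{Ensembles.}
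If $C_\eps$ disagrees with the Bayes classifier at a point where $|u|>2b_\eps$, then $|\hat u_\eps-u_\eps|\ge|u|/2$ there. By Lemma~\ref{lem:noise}(a),
\begin{equation}\label{eq:upper}
\cR(C_\eps)\le C\Phi_u(2b_\eps)+C\int|u|e^{-cu^2/\sigma^2}\le C\rho(\eps)+C\sigma^{1+\alpha}.
\end{equation}
The last step uses \eqref{eq:star}, and the margin condition on the sets $\{0<|u|\le\sigma\}$ and $\{2^{i-1}\sigma<|u|\le2^i\sigma\}$, $i\ge1$.

\paragraph{Nearest neighbors.}
Take $L=1$ in the definitions of $u_r$ and $b_r$. Let $r$ be the distance from $x$ to its $(k+1)$st neighbor. For a large constant $\Lambda$, Chernoff's bound gives $\Pr(r>\Lambda\eps)\le\min(1/4,e^{-ck})$.

Given $r$, the $k$ nearer points, in random order, are i.i.d.\ from the law of $(X,T)$ conditioned on $X\in B(x,r)$. Their labels, coded $+1$ for class $1$ and $-1$ for class $2$, have mean $u_r/(2+u_r)$. If $r\le\Lambda\eps$ and $|u|>2b_{\Lambda\eps}$, this mean has the sign of $u$ and magnitude at least $c|u|$. By Hoeffding's inequality, the vote at any point with $|u|>2b_{\Lambda\eps}$ is wrong with probability at most $Ce^{-cku^2}$. Since $k=\sigma^{-2}$, the bound \eqref{eq:upper} follows as before. \qed

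\section{Proof of Theorem~\ref{thm:main}: Lower Bounds}\label{app:lower}

Call $v:\T^d\to\R$ \emph{admissible} if $\|v\|_\gamma\le C$ and $|\{|v|\le t\}|\le Ct^\alpha$ for all $t>0$, with $C$ depending only on $d,\gamma,\alpha$ and the ensemble. After multiplying by a fixed constant, which we do without comment, we have $|v|\le1/2$. Then $\cP(\gamma,\alpha)$ contains the two distributions
\[
P_v:\ g_1=\frac{1+v}2,\quad g_2=\frac{1-v}2;\qquad\qquad Q_v:\ g_2\equiv\frac1{2+\int v},\quad g_1=(1+v)g_2 .
\]
Under $Q_v$ we have $u=v$ and $u_r=K_rv$, where $K_r=\sum_lw_lA_{\xi_lr}$. By \eqref{eq:taylor}, for $m<\beta\le m+1$,
\begin{equation}\label{eq:K}
K_rh=h+\mu r^m\Delta^{m/2}h+O(r^\beta\|h\|_\beta),\qquad\mu\ne0 .
\end{equation}

\begin{lemma}\label{lem:trap}
Let $0\le\alpha\le1$ and $\alpha\gamma\le d$. For every small $\eps$ there are an admissible $v$ and a set $W$ such that $\int_W|v|\ge c\rho(\eps)$, and $v\,K_rv<0$ on $W$ for all $r\in[\eps,50\eps]$.
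\end{lemma}

\begin{proof}
\emph{Step 1: a tangency along a sphere.}
Let $G(y)=(|y|^2-1)^m$. On the unit sphere, $\Delta^{m/2}G=2^mm!$. Put
\[
\theta=2^mm!\,\mu,\qquad G_\delta=G-\theta\delta^m/2,\qquad W_\delta=\{G\le|\theta|\delta^m/4\}.
\]
The set $W_\delta$ is a shell of width $\asymp\delta$. On it, for $r\in[\delta,50\delta]$, \eqref{eq:K} gives
\begin{equation}\label{eq:flip}
-\tfrac34\delta^m\le G_\delta/\theta\le-\tfrac14\delta^m,\qquad K_rG_\delta/\theta=G_\delta/\theta+r^m(1+o(1))\quad(\delta\to0).
\end{equation}
So there is $\delta_0$ such that, for $\delta\le\delta_0$, the functions $G_\delta$ and $K_rG_\delta$ have opposite signs on $W_\delta$, and $\int_{W_\delta}|G_\delta|\ge c\delta^{m+1}$.

Shrink $\delta_0$ so that $|\theta|\delta_0^m\le1/2$ and the $50\delta$-neighborhood of $W_\delta$ lies in $\{|y|\le3/2\}$. Then $G_\delta\ge1/2$ for $|y|\ge3/2$. Moreover,
\begin{equation}\label{eq:sub}
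|\{|y|\le2:|G_\delta|\le t\}|\le Ct^{\nu}.
\end{equation}
This holds with $\nu=1/m$ uniformly in $\delta\le\delta_0$, as one sees in the variable $|y|^2-1$. It holds with $\nu=1$ for $\delta=\delta_0$, because $0$ is a regular value of the fixed function $G_{\delta_0}$.

\emph{Step 2: layers of tangencies.}
For $\alpha>0$, fix a function $\Gamma$ on $\T^d$ that equals $|x|^{d/\alpha}$ for $|x|\le1/4$, and is smooth and positive away from $0$. It is admissible because $d/\alpha\ge\gamma$. For $\ell\le\ell_0$, with $\ell_0$ a small constant, put $R_\ell=\ell^{\alpha\gamma/d}\ge\ell$. The shell $\{5R_\ell\le|x|\le10R_\ell\}$ contains $\asymp\ell^{\alpha\gamma-d}$ disjoint balls $B(z,2\ell)$. We call these balls the \emph{layer} $\ell$. On them,
\[
\Gamma\ge\ell^\gamma,\qquad|\nabla^j\Gamma|\le C_j\ell^{\gamma-j}\quad(j\ge0).
\]
For $\alpha=0$ only one layer will be used. We then take $\Gamma\equiv\ell^\gamma$ and place $\asymp\ell^{-d}$ disjoint balls anywhere in $\T^d$.

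Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|y|\le3/2$ and is supported in $\{|y|<2\}$. For $\ell\ge\eps/\delta_0$, \emph{inserting} layer $\ell$ means replacing $\Gamma$ on each of its balls by
\[
v(x)=\chi(y)\,\ell^\gamma G_{\eps/\ell}(y)+(1-\chi(y))\,\Gamma(x),\qquad y=(x-z)/\ell .
\]
Each change is a bump whose derivatives of order $j$ are $O(\ell^{\gamma-j})$, so its H\"older norm is bounded. Any sum of such bumps with disjoint supports also has bounded H\"older norm.

By \eqref{eq:sub}, an inserted layer adds at most
\begin{equation}\label{eq:cost}
C\ell^{\alpha\gamma}\min\{1,(t/\ell^\gamma)^\nu\}
\end{equation}
to $|\{|v|\le t\}|$. This is $O(t^\alpha)$ whenever $\nu\ge\alpha$. Let $W$ be the union of the sets $z+\ell W_{\eps/\ell}$ over the inserted balls. The sign condition holds on $W$ by Step~1, and each layer adds at least
\[
c\,\ell^{\gamma(1+\alpha)}(\eps/\ell)^{m+1}
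\]
to $\int_W|v|$. We use three choices of layers.
\begin{itemize}
\item The single layer $\ell=\eps/\delta_0$ has $\nu=1$ and gives $c\eps^{\gamma(1+\alpha)}$.
\item If $\alpha\le1/m$, the single layer $\ell=\ell_0$ gives $c\eps^{m+1}$.
\item In the critical case, insert all the layers $\ell=\ell_03^{-id/(\alpha\gamma)}\ge\eps/\delta_0$, $i\ge0$. Their shells are disjoint. There are $\asymp\log(1/\eps)$ of them, and each gives $c\eps^{m+1}$. Since $0<\alpha<1/m=\nu$, the terms \eqref{eq:cost} decay geometrically on both sides of $\ell^\gamma=t$. Their sum is therefore still $O(t^\alpha)$.
\end{itemize}
These choices prove the lemma unless $\alpha>1/m$ and $\gamma>m$.

\emph{Step 3: the remaining case.}
Here $d\ge\alpha\gamma>1$. Put $p=(d-1)/(\alpha-1/m)$. Then $p>\gamma$, because $(\alpha-1/m)\gamma<d-1$. Write $x=(x_1,x')$. Fix a function $\Gamma_1$ with $\|\Gamma_1\|_\gamma<\infty$ that equals $x_1^m+|x'|^p$ near $0$ and is positive away from $0$. By scaling,
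\[
|\{\Gamma_1\le t\}|=c\,t^{1/m+(d-1)/p}=c\,t^\alpha\qquad\text{for small }t.
\]
Let $\theta=m!\,\mu$, $v=\Gamma_1-\theta\eps^m/2$ and $W=\{\Gamma_1\le|\theta|\eps^m/4\}$. Since $t\mapsto t^\alpha$ is subadditive, $|\{|v|\le t\}|\le c(2t)^\alpha$ for small $t$. So $v$ is admissible. On $W$ we have $\Delta^{m/2}\Gamma_1=m!+o(1)$, because $p>m$. By \eqref{eq:K}, the relations \eqref{eq:flip} hold with $v$ and $\eps$ in place of $G_\delta$ and $\delta$. Finally, $\int_W|v|\ge c\eps^m|W|\ge c\eps^{m(1+\alpha)}$.
\end{proof}

\paragraph{The bias term.}
Use $Q_v$, with $v$ from Lemma~\ref{lem:trap}. On $W$, the function $u_\eps$ has the wrong sign. If $\sigma\le\sigma_0$, Lemma~\ref{lem:noise}(c) shows that $C_\eps$ errs at each point of $W$ with probability at least $1/4$. Hence $\cR(C_\eps)\ge c\rho(\eps)$.

For $k$-NN, let $r$ again be the distance from $x$ to its $(k+1)$st neighbor. The probability mass of $B(x,r)$ is the $(k+1)$st of $N$ uniform order statistics. Two applications of Markov's inequality place it in $[\frac{k+1}{4N},\frac{4(k+1)}N]$ with probability at least $1/2$. Under any $Q_v$, the density of $X$ lies in $[3/5,5/3]$. On this event, therefore, $r\in[\eps',50\eps']$, where
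\[
\eps'=\Big(\frac{3(k+1)}{20N\omega_d}\Big)^{1/d}\asymp\eps .
\]
Apply Lemma~\ref{lem:trap} at $\eps'$. Given such an $r$ and $x\in W$, the $k$ labels are i.i.d.\ and favor the wrong class. That class then has a strict majority with probability at least $1/4$. Again the excess risk is at least $c\rho(\eps)$.

\paragraph{The noise term.}
Let $t=a\sigma$ for a small constant $a$, and suppose that $t\ge\eps^\gamma$. For $\alpha>0$, take $v=\Gamma+t$ and $U=\{|x|\le t^{\alpha/d}\}$. For $\alpha=0$, take $v\equiv t$ and $U=\T^d$. Since $t^{\alpha/d}\ge\eps$, we have $v\asymp t$ within distance $\Lambda\eps$ of $U$, with $\Lambda\ge1$ as in Appendix~\ref{app:upper}.

Under both $P_v$ and $P_{-v}$ the features are uniform. Fix $x\in U$. With probability at least $3/4$ over the features, either rule reads at most $C\sigma^{-2}$ labels, all within distance $\Lambda\eps$ of $x$. The two conditional laws of these labels have Kullback--Leibler divergence at most $Ct^2/\sigma^2=Ca^2$. The Bayes decisions at $x$ are opposite. By Pinsker's inequality, for small $a$, the two error probabilities at $x$ sum to at least $3/8$. Integrating over $U$ gives worst-case excess risk at least $ct^{1+\alpha}$.

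\paragraph{Combining the terms.}
If $t<\eps^\gamma$, then $\sigma\le\sigma_0$ for small $\eps_0$, and $\sigma^{1+\alpha}\le C\rho(\eps)$. The bias bound then suffices. If $\sigma>\sigma_0$, then $t\ge\eps^\gamma$ and the noise bound is a positive constant, which suffices. In every other case both bounds apply. This proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Minimizing $\rho(\eps)+\sigma^{1+\alpha}$ over $\eps$ gives the stated rates. It remains to check that the minimax rate of \citet{at} is also the minimax rate of our class.

An ensemble of order $m\ge\gamma$ attains it. For the lower bound, take one layer $\ell$ from Step~2. Insert the profile $(|y|^2-1)^2-1/4$, in place of $G_{\eps/\ell}$, in an arbitrary subset of its balls. Zero is a regular value of this profile, so all the resulting functions $v$ are admissible. Under $P_v$, switching one ball reverses the Bayes decision on a set of volume $\asymp\ell^d$ on which $|v|\asymp\ell^\gamma$ in both states. The two sample laws have Kullback--Leibler divergence $O(N\ell^{2\gamma+d})$. Assouad's lemma with $\ell=cN^{-1/(2\gamma+d)}$ gives the lower bound
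\[
c\,\ell^{\alpha\gamma-d}\ell^{\gamma+d}\asymp N^{-\gamma(1+\alpha)/(2\gamma+d)} .
\]
So a rule is optimal exactly when $\gamma_*=\gamma$ and $(\gamma,\alpha)$ is not critical. These are the listed cases.
\end{proof}

\section{Proofs of Theorems~\ref{thm:out} and~\ref{thm:ceiling}}\label{app:ens}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
Let $\cE_\eps=\int g_2(1-(u_\eps)_-)$. By Lemma~\ref{lem:noise}(b) and Minkowski's inequality, replacing $\hat u_\eps$ by $u_\eps$ changes $\cF_\eps$ by $O(\sigma)$ in $L^2$. What remains is an average of bounded i.i.d.\ variables with mean $\cE_\eps$. Since $N^{-1/2}\le\sigma$,
\begin{equation}\label{eq:FE}
\|\cF_\eps-\cE_\eps\|_{L^2}\le C\sigma\qquad(\eps\le1/4).
\end{equation}
For all real $u$ and $h$,
\[
0\le(u+h)_--u_-+h\,\one\{u<0\}\le|h|\,\one\{|u|\le|h|\}.
\]
Take $h=u_\eps-u$, multiply by $g_2$ and integrate. By \eqref{eq:star} with $\alpha=0$, the right side integrates to $O(\eps^\beta)$. Lemma~\ref{lem:bias} now gives
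\[
\cE_\eps-\cE^*=\int_{\{u<0\}}g_2\,(u_\eps-u)+O(\eps^\beta)=\eps^m\int_{\{u<0\}}g_2D+O(\eps^\beta).
\]
This is the first claim, with $\zeta=\int_{\{u<0\}}g_2D$. The term $\zeta\eps^m$ cancels in $2^m\cF_\eps-\cF_{2\eps}$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Let $\varphi(x)=\cos2\pi x_1$. Then $A_r\varphi=\psi(r)\varphi$, where $0\le\psi(r)\le1-c_dr^2$ for $r\le1/4$. Put
\[
a=c_d\eps^2/2,\qquad v_0=(1-a)/4,\qquad v_1=(1-a-\varphi)/4 .
\]
The distributions $Q_{v_0}$ and $Q_{v_1}$ have the same prior $p_2$. Their Bayes errors are $p_2$ and $p_2-p_2\int(v_1)_-$, and $\int(v_1)_-\asymp a^{3/2}\asymp\eps^3$. Under both, $u_r\ge a/4$ everywhere, for every $r\in[\eps,1/4]$.

(b) At a sample point of class $2$, the difference $n_1-n_2$ at radius $r$ equals $-1$ plus a sum of $N-1$ i.i.d.\ variables in $\{0,\pm1\}$. Each has mean at least $c\eps^2r^d$ and variance at most $Cr^d$. Under the hypothesis on $\eps$, Bernstein's inequality gives $\Pr(n_1<n_2)\le\exp(-cN\eps^{d+4})$.

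Take a union bound over at most $N^2$ pairs of a point and a radius. With probability at least $7/8$ under either distribution, every $\cB_{r_j}$ equals the empirical frequency of class $2$. That frequency has the same law under both. The two laws of $(\cB_{r_j})_j$ are therefore within $1/4$ in total variation. Le Cam's two-point bound gives (b).

(a) Under $Q_{v_1}$, every $\cE_{r_j}$ equals $p_2$. By \eqref{eq:FE}, the error is at least $c\eps^3-C\sigma$. It remains to show that the worst-case error is also at least $c\sigma$.

Consider $P_t$ for a constant $t\in[0,1/2]$. Its Bayes error is $(1-t)/2$, and its labels are independent of its features. Let $n$ be the number of sample points in $B(X_1,r)$, including $X_1$. Let $S_n$ be the sum of their $\pm1$ labels. By exchangeability of these labels,
\[
\E_t\cB_r=\E_t\Big[\one\{T_1=2\}\min\Big(1,\frac{n_1}{n_2}\Big)\Big]=\E_t\frac{\min(n_1,n_2)}n=\frac12-\frac12\,\E_t\frac{|S_n|}n .
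\]
For fixed $n$, we have $\frac{d}{dt}\E_t|S_n|/n=\E_t\operatorname{sgn}S_{n-1}$. This vanishes at $t=0$, and is $O(t\sqrt n)$ by Pinsker's inequality. For $r\le\Lambda\eps$ we have $\E\sqrt n\le C/\sigma$. Hence the mean of $\sum_ja_j\cB_{r_j}$ changes by at most $Ct^2/\sigma$ between $P_0$ and $P_t$, while the Bayes error changes by $t/2$. For $t=c\sigma$ with $c$ small, one of the two biases is at least $t/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We need an $L^1$ form of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:L1}
Let $v\in C^3(\R^d)$ have integrable second and third derivatives. For all $\delta>0$,
\[
\int\delta^2|\Delta v|\,\one\{|v|\le\delta^2|\Delta v|\}\le C_d\,\delta^3\|\nabla^3v\|_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and Fubini's theorem we may take $d=1$. Then $w=v''$ tends to $0$ at infinity. For $\kappa\in\{2^n:n\in\mathbb Z\}$, let $\nu_\kappa$ count the components of $\{|w|>\kappa/2\}$ on which $|w|$ reaches $\kappa$. On each of them $|w|$ rises from $\kappa/2$ to $\kappa$, so
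\[
\nu_\kappa\,\kappa/2\le\int_{\{\kappa/2<|w|<\kappa\}}|w'| .
\]
By \eqref{eq:vdc}, each such component meets $\{|v|\le2\kappa\delta^2\}$ in a set of length at most $C\delta$. The region $\{\kappa\le|w|<2\kappa\}$ thus contributes at most $C\delta^3\kappa\nu_\kappa$. Summing over $\kappa$ proves the lemma.
\end{proof}

Write $\hat g_i=g_i+h_i+e_i$, where $h_i=c_1\eps^2\Delta g_i$ and $c_1$ is the constant in \eqref{eq:taylor}. Put
\[
e=\max_i|e_i|,\qquad Y=\sum_{i<j}2|h_i-h_j|\,\one\{|g_i-g_j|\le2|h_i-h_j|\}.
\]
Lemma~\ref{lem:L1}, applied to each $g_i-g_j$, gives $\int Y\le C_d\lambda V\eps^3$.

Taylor's formula with integral remainder gives $\sum_i\|A_\eps g_i-g_i-h_i\|_1\le C_dV\eps^3$. With $f=\sum_ig_i$, we also have $\sum_i\operatorname{Var}\hat g_i\le A_\eps f/(N\omega_d\eps^d)$. For $\eps\le2$, the Cauchy--Schwarz inequality with weight $1+|x|^{d+1}$ gives
\[
\int\sqrt{A_\eps f}\le C_d(1+\E|X|^{d+1})^{1/2}.
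\]
Together these bound $\E\int(Y+e)$ by the right side of the theorem, at both radii $\eps$ and $2\eps$.

Let $i^*(x)$ be the least index maximizing $g_i(x)$, and let $j=C_\eps^{\rm pl}(x)$. Since $\hat g_j\ge\hat g_{i^*}$,
\[
g_{i^*}-g_j\le|h_j-h_{i^*}|+2e\le\max\{2|h_j-h_{i^*}|,\,4e\}.
\]
Hence $g_{i^*}-g_j\le Y+4e$. Integrating this inequality bounds the excess risk.

Similarly, $0\le\max_i(g_i+h_i)-g_{i^*}-h_{i^*}\le Y$. Therefore
\[
\Big|\mathcal H_\eps-\cE^*+c_1\eps^2\int(\Delta g_{i^*(x)})(x)\,dx\Big|\le\int(Y+e).
\]
The term of order $\eps^2$ cancels in $4\mathcal H_\eps-\mathcal H_{2\eps}$, which completes the proof. \qed

\end{document}
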